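\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}

\title{Learning Unknown Demand with Finite Memory -- A Cube-root Law for Inventory Control and Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a firm must remember in order to control inventory well under an unknown demand distribution. Items are discrete and nonperishable. The firm sees the calendar and its stock, and otherwise keeps a record with $m$ possible states. We show that the minimax regret over $T$ periods is of order $T^{2/3}m^{-1/3}+T^{1/2}$. This holds up to constant factors when $m$ is at least a positive power of $T$, and up to a factor $T^{o(1)}$ whenever $m/\ln T\to\infty$. When $m=o(\ln T)$, the regret is $T^{1-o(1)}$. The two-armed bandit obeys the same law. Underlying these results is a formula, tight to constant factors for polynomial memory, for the number of observations needed to tell any two distributions on a finite set apart with $m$ states.

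\vspace*{3mm}\noindent{\bf Keywords: }Inventory Control; Minimax Regret; Finite Memory; Up-and-down Method; Hypothesis Testing; Coin Problem
\end{abstract}

\newpage

\section{Introduction}

A firm that does not know its demand distribution has to learn it while serving customers. Whatever it learns must be carried from one period to the next in some record. The usual yardstick for such learning is regret, the excess of the firm's $T$-period cost over that of a firm that knows the distribution. The theory of regret normally puts no limit on the record. Yet ordering rules differ enormously in how much they retain.

Katehakis, Yang, and Zhou \cite{KYZ} placed three rules side by side for discrete nonperishable items. The first keeps the histogram of past demands and orders up to its newsvendor quantile. They proved that its worst regret is $O(T^{1/2+\epsilon})$, nearly matching a lower bound of Besbes and Muharremoglu \cite{BM}. The second, adapted from the stochastic approximation of Huh and Rusmevichientong \cite{HR}, keeps one real number. The third, in the spirit of Derman's \cite{D57} up-and-down method, keeps one integer target. In their simulations the first rule did best, which they attributed to its use of more information, while the third was largely uncompetitive. This raises the question of how small the worst regret can be for a record of a given size. Later inventory studies, such as Davoodi, Katehakis, and Yang \cite{DKY} and Pineci and Xu \cite{PX}, have instead enriched the physical model.

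Learning with finite memory goes back to Robbins \cite{R56}, who considered the two-armed bandit. Hellman and Cover \cite{HC} found the best limiting error of a time-invariant test with $m$ states. Cover \cite{C69} showed that four states suffice for consistency when the test may consult a clock. The finite-sample problem, which is the one that governs regret, was taken up by Cover, Freedman, and Hellman \cite{CFH}. Berg, Ordentlich, and Shayevitz \cite{BOS} survey the area.

The sharpest earlier results concern the coin problem, in which $n$ tosses are used to find the direction of a small bias. Brody and Verbin \cite{BV} and Steinberger \cite{S13} showed that a fixed number of states can only detect biases that are inverse powers of $\ln n$. Braverman, Garg, and Woodruff \cite{BGW} showed that bias $n^{-1/2}$ needs polynomially many states. Braverman, Garg, and Zamir \cite{BGZ} located the transition: for bias $n^{-c}$, $O(\ln n)$ states suffice when $c<1/3$, and polynomially many are needed when $c>1/3$. Theirs is the work closest to ours. It determines the number of bits up to a constant factor, and the exponent of regret depends on exactly that factor.

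We determine the trade-off between memory and regret. With $m$ states, the least possible worst regret is
\[
\begin{array}{ll}
T^{1-o(1)} & \mbox{when } m=o(\ln T),\\[1mm]
T^{o(1)}\cdot(T^{2/3}m^{-1/3}+T^{1/2}) & \mbox{when } m/\ln T\to\infty,\\[1mm]
\Theta(T^{2/3}m^{-1/3}+T^{1/2}) & \mbox{when } m\geq T^\epsilon\mbox{ for a fixed }\epsilon>0.
\end{array}
\]
Thus order $T^{1/2}$ states are necessary and sufficient for the classical rate. No choice of step sizes gives the up-and-down rule a regret exponent below one. Our lower bounds let the firm see every demand, whereas our policies only need to know whether a shortage occurred.

The analysis goes beyond coins. For any two distributions on a finite set, we identify an explicit quantity $H_m$ that plays the role of the squared Hellinger distance under an $m$-state constraint. Order $1/H_m$ observations are always necessary to tell the two apart. They are also sufficient once $m$ is large and at least a fixed positive power of $1/H_m$. To our knowledge, this characterization, the regret law, and the sharp location of its threshold at $\ln T$ are new.

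The main tool is an energy attached to the distribution of the posterior. Forgetting cannot raise it, and an observation can raise it only a little when there are few states. The argument was suggested by the maximum-overhang theorem of Paterson et al.\ \cite{PPTWZ}, in which order $k^3$ local moves are needed to spread mass over a distance $k$. For the upper bounds we borrow from \cite{BGZ} the device of letting the clock replace a recursion stack.

Section~\ref{model} sets up the problem. Section~\ref{sep} treats the time needed to separate two distributions, and Section~\ref{univ} derives the regret bounds. Section~\ref{conc} concludes.

\section{Problem and Policies}\label{model}

We use the model of \cite{KYZ}. Demands $D_1,D_2,\ldots$ are independent draws from an unknown member $f$ of the set $\Delta$ of all distributions on $\{0,1,\ldots,\bar d\}$, where $\bar d\geq1$. Write $F_f$ for the cumulative distribution function. Before seeing $D_t$, the firm orders up to a level $Y_t\in\{0,\ldots,\bar d\}$. Leftovers are carried over, so $Y_{t+1}\geq Y_t-D_t$.

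With holding cost $h>0$ and backlogging or lost-sales cost $b>0$, level $y$ has expected cost
\[
Q_f(y)=\E_f[h\cdot(y-D)^++b\cdot(D-y)^+].
\]
For $\beta=b/(h+b)$, we have
\begin{equation}\label{diff}
Q_f(y+1)-Q_f(y)=(h+b)\cdot(F_f(y)-\beta).
\end{equation}
The regret of a policy ${\bf y}$ is
\[
R^T_f({\bf y})=\sum_{t=1}^T\E_f[Q_f(Y_t)]-T\cdot\min_yQ_f(y).
\]

An {\em $m$-state policy} keeps a record $S_t\in\{1,\ldots,m\}$. The pair $(S_1,Y_1)$ has a law that does not depend on $f$. Each later pair $(S_{t+1},Y_{t+1})$ is drawn from a law that depends only on $t$, $S_t$, $Y_t$, and $D_t$. So the calendar, the stock level, and fresh randomization are free, and there is no limit on computation. The policy may be designed for the horizon $T$. Our object of study is
\[
R^*(m,T)=\inf_{m\mbox{\scriptsize-state }{\bf y}}\;\sup_{f\in\Delta}R^T_f({\bf y}).
\]
The histogram rule needs at most $T^{\bar d}$ states. An up-and-down rule with its target in $\{0,\ldots,\bar d\}$ needs $\bar d+1$ states, whatever its time-dependent step probabilities.

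It helps to isolate the learning part of a policy. A {\em machine} of width $m$ and length $n$ has states $S_0,\ldots,S_n\in\{1,\ldots,m\}$. It starts from a fixed law, reads i.i.d.\ inputs $D_1,\ldots,D_n$, and draws $S_t$ from a kernel $K_t(\cdot\mid S_{t-1},D_t)$. The pairs $(S_t,Y_t)$ of an $m$-state policy form a machine of width $m(\bar d+1)$. A {\em test} is a machine followed by a possibly randomized map from $S_n$ to a sign $\pm1$. Its {\em bias} under an input distribution is the mean of that sign.

Throughout, $C$ denotes a large absolute constant and $A$ a large constant depending only on $h$, $b$, and $\bar d$. Their values may change from one occurrence to the next.

\section{Bounds for Separating Two Distributions}\label{sep}

Fix distinct $f,g\in\Delta$. Put $\bar f=(f+g)/2$ and $\ell=(f-g)/(f+g)$, with $\ell(d)=0$ when $\bar f(d)=0$. Then $|\ell(d)|\leq1$ measures the strength of the evidence in observation $d$. For $\eta>0$ and $m\geq1$, define
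\begin{equation}\label{H}
\phi(\eta)=\sum_{d:\,|\ell(d)|\geq\eta}\bar f(d)\cdot\ell(d)^2,\hspace*{.5in}
H_m=H_m(f,g)=\max_{\eta>0}\;(1\wedge m\eta)\cdot\phi(\eta).
\end{equation}
Since $\phi$ is a nonincreasing left-continuous step function, the maximum is attained at some $\eta\leq1/m$. Also, $0<H_m\leq1$, and $H_u\geq(u/m)\cdot H_m$ for $u\leq m$.

For large $m$, $H_m$ equals $\sum_d\bar f(d)\ell(d)^2$, which is of the order of the squared Hellinger distance. For smaller $m$, evidence of strength $\eta<1/m$ is discounted by the factor $m\eta$. Our central inequality says that no machine can escape this discount.

\begin{proposition}\label{energy}
For every machine of width $m$ and length $n$, the total variation distance between the laws of $S_n$ under $f$ and under $g$ is at most $7\cdot(nH_m)^{1/4}$.
\end{proposition}

Appendix~\ref{appA} contains the proofs for this section. The idea behind Proposition~\ref{energy} is to view each state as an atom placed at its posterior. An observation splits every atom, and the memory constraint then forces the pieces to merge. We measure progress by the energy of a concave envelope built from the atoms. An atom of mass $p$ keeps the envelope's contact points at a distance of order $p$, so it profits only from evidence of strength at least of order $p$. Summing over $m$ atoms produces~(\ref{H}).

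Two constructions give a matching upper bound. The first is a stopped counter, which uses memory to increase bias efficiently.

\begin{proposition}\label{counter}
Let $k\geq1$ be an integer and $v>0$. There is a test of width $4k$ and length $\lceil k^2/(32v)\rceil$ that reads i.i.d.\ integers $X\in[-k,k]$ and has the following property. Whenever $\E[X^2]\leq v$, its bias has the sign of $\E[X]$ and absolute value at least
\[\frac{k\cdot|\E[X]|}{128v}\wedge\frac18.\]
\end{proposition}

The second uses time in place of memory. It is a quantitative form of the recursive amplification in \cite{BGZ}.

\begin{proposition}\label{amplify}
Let $\epsilon\in(0,1]$ and let $L\geq1$ be an integer. Any test of width $w$ and length $n$ can be converted into one of width at most $w+CL\epsilon^{-1/L}$ and length at most $C^L\epsilon^{-3}n$. Whenever the original bias is at least $\epsilon$ in absolute value, the new test returns its sign with probability at least $0.9$.
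\end{proposition}

Let $N_m(f,g)$ be the least length of a width-$m$ test that returns $+1$ under $f$ and $-1$ under $g$, each with probability at least $0.9$. We apply the counter to the evidence at the scale that attains the maximum in~(\ref{H}), and then amplify.

\begin{theorem}\label{testing}
There is an absolute constant $C$ so that, for all $\bar d$, $m$, and distinct $f,g\in\Delta$,
\[N_m(f,g)\geq\frac{1}{C\cdot H_m(f,g)}.\]
Moreover, for every integer $L\geq1$ with $m\geq CL\cdot H_m(f,g)^{-1/L}$,
\[N_m(f,g)\leq\frac{C^L}{H_m(f,g)}.\]
\end{theorem}

Suppose $m\geq H_m^{-\epsilon}$ and $m$ exceeds a constant depending on $\epsilon$. Then $L=\lceil2/\epsilon\rceil$ is allowed, and the two bounds agree up to a factor depending only on $\epsilon$.

For an example, let $\nu=\beta\wedge(1-\beta)$ and $0<\delta\leq\nu$. Consider the two distributions on $\{0,1\}$ with
\begin{equation}\label{pair}
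f_+(0)=\beta+\delta,\hspace*{.8in}f_-(0)=\beta-\delta.
\end{equation}
They call for different order-up-to levels. By~(\ref{H}), $1/H_m$ is of the order of $\nu/\delta^2+\nu^2/(m\delta^3)$. The first term is the classical sample size. The second is the price of forgetting, and it dominates when $m<\nu/\delta$.

\section{Universal Bounds on Regret}\label{univ}

We now let $f$ range over all of $\Delta$. Lower bounds come from the pair~(\ref{pair}), with $\delta$ just too small to be detected in $T$ periods. Upper bounds take more work. The distance of $F_f$ from $\beta$ is unknown, a mistaken order may never sell, and the firm cannot afford to remember when it began testing its current level.

Call a test an {\em $\epsilon$-test} if it reads i.i.d.\ signs and returns the sign of their mean with probability at least $0.9$ whenever that mean is at least $\epsilon$ in absolute value.

\begin{proposition}\label{policy}
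Let $\delta\in(0,1]$. Suppose that, for every integer $j\geq0$ with $2^j\delta\leq1$, there is a $(2^j\delta/4)$-test of width at most $m-3$ and length at most $4^{-j}T$. Then some $m$-state policy ${\bf y}$ satisfies
\[\sup_{f\in\Delta}R^T_f({\bf y})\leq A\cdot\delta T.\]
This policy never lowers its level, and it uses $D_t$ only through ${\bf 1}(D_t>Y_t)$.
\end{proposition}

Appendix~\ref{appB} contains the proofs for this section. The policy starts at level zero and follows a fixed calendar of tests, from coarse to fine. It moves up one unit whenever the evidence is strong enough. Since it never moves down, the carry-over constraint holds automatically. Together with Propositions~\ref{energy} to~\ref{amplify}, this gives our main result.

\begin{theorem}\label{main}
For all positive integers $m$ and $T$,
\[R^*(m,T)\geq A^{-1}\cdot(T^{2/3}m^{-1/3}+T^{1/2}).\]
For every integer $L\geq1$ with $m\geq CL\cdot T^{1/L}$,
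\[R^*(m,T)\leq A\cdot C^L\cdot(T^{2/3}m^{-1/3}+T^{1/2}).\]
In particular, the lower bound is tight up to a constant factor when $m\geq T^\epsilon$ for a fixed $\epsilon>0$. It is tight up to a factor $T^{o(1)}$ when $m/\ln T\to\infty$.
\end{theorem}

So $m=T^a$ states yield the regret exponent $(2-a)/3$ for $0<a\leq1/2$, and further states leave it at $1/2$. Any rule with $O(T^{1/2})$ regret must keep at least $\frac12\log_2T-O(1)$ bits. This applies, for instance, to any rounding of the real number used by stochastic approximation.

Below $\ln T$ states, a second obstacle takes over.

\begin{proposition}\label{narrow}
Let $\gamma\in(0,1/2]$, $r\geq1$, and $q,q'\in[\gamma,1-\gamma]$. For every machine of width $m$ and length $n$, the laws of $S_n$ under Bernoulli inputs with means $q$ and $q'$ are within total variation distance
\[|q-q'|\cdot(3r/\gamma)^m\cdot n^{1/r}.\]
\end{proposition}

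The proof removes one state at a time, following \cite{BV} and \cite{S13}. Those arguments pay a factor $\ln n$ for each state. By carrying an $\ell_r$-norm through the induction, we pay only about $(\ln n)/m$. Rossman \cite{Ro} obtained a saving of the same form for bounded-depth formulas. Here the saving is what places the threshold at $\ln T$.

\begin{theorem}\label{small}
Suppose $1\leq m\leq(\ln T)/4$. Then
\[R^*(m,T)\geq A^{-1}\cdot T\cdot\left(\frac{\ln T}{m}\right)^{-Am}.\]
If $m$ also exceeds an absolute constant, then
\[R^*(m,T)\leq A\cdot T\cdot\left(\frac{\ln T}{m}\right)^{-m/120}.\]
In particular, $R^*(m,T)=T^{1-o(1)}$ when $m=o(\ln T)$.
\end{theorem}

Taking $m=\bar d+1$, every up-and-down rule has worst regret at least of order $T/(\ln T)^A$. The weakness of such a rule therefore cannot be tuned away.

The same arguments apply to the two-armed bandit with unknown Bernoulli means $p_1$ and $p_2$. Define $m$-state policies as before, with $Y_t\in\{1,2\}$ the arm pulled, $D_t$ its reward, and no carry-over constraint. Regret is $T\cdot(p_1\vee p_2)$ minus the expected total reward.

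\begin{theorem}\label{bandit}
Theorems~\ref{main} and~\ref{small} hold, with absolute constants, for the minimax regret of the two-armed Bernoulli bandit under $m$-state policies.
\end{theorem}

\section{Concluding Remarks}\label{conc}

We have found how the size of a firm's record governs its regret. The exponent stays at $1$ while the number of states is small compared with $\ln T$. It drops to $2/3$ just beyond that scale, and then falls linearly in the number of bits until it reaches $1/2$ at $T^{1/2}$ states.

Several points remain open. We have not determined the exponent in the window $m=\Theta(\ln T)$, nor whether the factor $C^L$ is necessary for subpolynomial $m$. Our regret constants depend on $\bar d$, and our policies know $T$. It would also be interesting to know whether the same law holds with setup costs or lead times.

\newpage
\noindent{\bf\Large Appendices}
\appendix
\numberwithin{equation}{section}

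\section{Proofs of Section~\ref{sep}}\label{appA}

\noindent{\bf Proof of Proposition~\ref{energy}: }Let $a$ be the total variation distance in question. We may assume $a\in(0,1]$. Let $\xi$ be a fair sign, and draw all inputs from $f$ if $\xi=1$ and from $g$ otherwise. Define
\[Z_t=\E[\xi\mid S_t],\hspace*{.8in}\tilde Z_t=\E[\xi\mid S_{t-1},D_t].\]
Then $Z_0=0$ and $\E|Z_n|=a$. Given $(S_{t-1},D_t)$, the state $S_t$ is independent of $\xi$, so $Z_t=\E[\tilde Z_t\mid S_t]$.

\medskip\noindent{\em The energy.} Let $B(x)=(a^2+x^2)/(2a)$ for $|x|\leq a$, and $B(x)=|x|$ otherwise. Note that $B(x)\geq|x|$ and that $B'$ is $(1/a)$-Lipschitz. For a mean-zero random variable $Z\in[-1,1]$, put
\[W_Z(x)=\E|Z-x|-B(x).\]
This Lipschitz function vanishes for $|x|\geq1$. Let $V_Z$ be its least concave majorant on $[-5,5]$, so that $V_Z(\pm5)=0$. Let $\Gamma_Z=\{x:V_Z(x)=W_Z(x)\}$ be the contact set, and define
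\[\Phi(Z)=\int_{-5}^5V_Z'(x)^2\,dx.\]
Since $W_{Z_0}\leq0$, we have $V_{Z_0}=0$. Also, $V_{Z_n}(0)\geq W_{Z_n}(0)=a/2$. By the Cauchy--Schwarz inequality on $[-5,0]$ and on $[0,5]$,
\begin{equation}\label{ends}
\Phi(Z_0)=0,\hspace*{.8in}\Phi(Z_n)\geq a^2/10.
\end{equation}

The function $W_Z(x)+x^2/(2a)$ is convex. Hence $V_Z(x)+x^2/(2a)$ has a supporting line at every interior point of $[-5,5]$ that lies in $\Gamma_Z$. It has a local supporting line at every other interior point, because $V_Z$ is locally affine there. A continuous function with local supporting lines at all interior points is convex. As $V_Z$ is concave, it follows that $V_Z'$ is Lipschitz and that, almost everywhere,
\[0\leq-V_Z''\leq a^{-1}\cdot{\bf 1}_{\Gamma_Z}.\]

Now take two such variables $Z$ and $U$. Integration by parts gives
\[\Phi(U)-\Phi(Z)\leq2\int V_U'\cdot(V_U'-V_Z')=2\int(-V_U'')\cdot(V_U-V_Z).\]
On $\Gamma_U$ we have $V_U-V_Z\leq W_U-W_Z$. Therefore,
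\begin{equation}\label{compare}
\Phi(U)-\Phi(Z)\leq\frac2a\int_{\Gamma_U}(W_U-W_Z)^+.
\end{equation}
Jensen's inequality gives $W_{Z_t}\leq W_{\tilde Z_t}$, so~(\ref{compare}) implies
\begin{equation}\label{merge}
\Phi(Z_t)\leq\Phi(\tilde Z_t).
\end{equation}

\medskip\noindent{\em Mass near contact points.} Fix $t$ and write $\Gamma=\Gamma_{\tilde Z_t}\cap[-1,1]$. Take $x\in\Gamma$ and $0<\rho\leq2$. Because a concave majorant touches $W_{\tilde Z_t}$ at $x$,
\[W_{\tilde Z_t}(x+2\rho)+W_{\tilde Z_t}(x-2\rho)-2W_{\tilde Z_t}(x)\leq0.\]
The same second difference of $\E|\tilde Z_t-x|$ equals $2\E[(2\rho-|\tilde Z_t-x|)^+]$, and that of $B$ is at most $4\rho^2/a$. Thus,
\begin{equation}\label{thin}
\Pp[|\tilde Z_t-x|\leq\rho]\leq2\rho/a.
\end{equation}
For $\rho>2$, this is trivially true as well.

\medskip\noindent{\em The effect of one observation.} Consider a state $s$ with $p_s=\Pp[S_{t-1}=s]>0$. Let $z$ be the value of $Z_{t-1}$ there, and let $\E_s$ and $\Pp_s$ denote conditioning on $S_{t-1}=s$. Input $d$ has conditional probability $\bar f(d)(1+z\ell(d))$. By Bayes' rule, it causes the jump
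\[J=\tilde Z_t-z=\frac{\ell(d)\cdot(1-z^2)}{1+z\ell(d)}.\]
We have $\E_s[J]=0$, $|J|\leq2|\ell(d)|$, and $(1+z\ell(d))J^2\leq2\ell(d)^2$. So for $\tau>0$,
\begin{equation}\label{tail}
\E_s[J^2\cdot{\bf 1}(|J|>\tau)]\leq2\phi(\tau/2).
\end{equation}

Put $G_s(x)=\E_s|z+J-x|-|z-x|$, so that $W_{\tilde Z_t}-W_{Z_{t-1}}=\sum_sp_sG_s$. The function $G_s$ vanishes outside $[-1,1]$, and
\[G_s(z\pm u)=2\E_s[(\pm J-u)^+],\hspace*{.8in}u\geq0.\]
Set $\tau=ap_s/8$. There are two cases.

First suppose $\Pp_s[|J|\leq\tau]\geq1/2$. For $x\in\Gamma$, apply~(\ref{thin}) with $\rho=\tau+|x-z|$. It gives $p_s/2\leq2(\tau+|x-z|)/a$, that is, $|x-z|\geq\tau$. Hence,
\[\int_\Gamma G_s\leq\int_\tau^\infty2\E_s[(|J|-u)^+]\,du\leq\E_s[J^2\cdot{\bf 1}(|J|>\tau)].\]
Otherwise $\Pp_s[|J|>\tau]>1/2$, and then
\[\int_\Gamma G_s\leq\E_s[J^2]\leq2\E_s[J^2\cdot{\bf 1}(|J|>\tau)].\]
In either case, (\ref{tail}) and~(\ref{H}) yield
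\[\int_\Gamma G_s\leq4\phi(ap_s/16)\leq4H_m\cdot\left(1+\frac{16}{amp_s}\right).\]

Multiply by $p_s$ and sum over at most $m$ states. By~(\ref{compare}) and~(\ref{merge}),
\[\Phi(Z_t)-\Phi(Z_{t-1})\leq\frac2a\cdot4H_m\cdot\left(1+\frac{16}a\right)\leq\frac{136H_m}{a^2}.\]
Summing over $t$ and using~(\ref{ends}), we get $a^4\leq1360\,nH_m\leq7^4nH_m$. \qed

\noindent{\bf Proof of Proposition~\ref{counter}: }Let $n=\lceil k^2/(32v)\rceil$. Add up the inputs until the sum leaves $(-k,k)$ or $n$ inputs have been read, and then freeze. The sum always lies in $(-2k,2k)$, so $4k$ states suffice. If $U$ is its final value, return a sign with conditional mean $U/(2k)$.

Let $\mu=\E[X]$, and let $N\geq1$ be the expected number of terms added. By Wald's identity, the bias is $\mu N/(2k)$. If $N\geq n/2$, its absolute value is at least $k|\mu|/(128v)$.

If $N<n/2$, then $n>2$ and hence $n\leq k^2/(16v)$. Also, the sum leaves $(-k,k)$ with probability at least $1/2$. Wald's second identity now gives
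\[k/2\leq\E|U|\leq|\mu|N+\sqrt{vN}\leq|\mu|N+k/4.\]
So the bias is at least $1/8$ in absolute value. \qed

\noindent{\bf Proof of Proposition~\ref{amplify}: }We first describe how to nest tests. Let an outer test of width $w_1$ and length $n_1$ read signs, and let an inner test have width $w_2$ and length $n_2$. The outer test can be run on independent outputs of the inner one with
\begin{equation}\label{nest}
\mbox{width }\;2w_1+w_2\hspace*{.4in}\mbox{and}\hspace*{.4in}\mbox{length }\;w_1n_1n_2.
\end{equation}
To see this, divide time into $n_1$ rounds. Each round has one slot of $n_2$ periods for every outer state. The machine begins a round holding an outer state $s$ marked ``waiting,'' and idles until the slot of $s$. It then forgets $s$ and runs the inner test. When the slot ends, the clock identifies $s$, so the outer transition can be made. The new outer state is marked ``done'' until the round is over. The slot to be used is determined before the round begins. Thus the inner outputs are i.i.d.\ with the right law, which proves~(\ref{nest}).

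Let $\lambda=\lceil\epsilon^{-1/L}\rceil\leq2\epsilon^{-1/L}$. As the outer test, take the counter of Proposition~\ref{counter} with $k=128\lambda$ and $v=1$. One nesting adds $1024\lambda$ states and multiplies the length by $2^{18}\lambda^3$. It preserves the sign of the bias, and turns an absolute bias $x$ into at least $\lambda x\wedge(1/8)$. After $L$ nestings, an absolute bias of at least $\epsilon$ has become at least $1/8$.

Finally, nest the result inside a majority vote on 301 signs. By Hoeffding's inequality, the error probability is at most $\exp(-301/128)<0.1$. The stated width and length follow from~(\ref{nest}). \qed

\noindent{\bf Proof of Theorem~\ref{testing}: }A successful test has total variation distance at least $0.8$. So the lower bound follows from Proposition~\ref{energy}.

For the upper bound, let $u=\lfloor m/32\rfloor$. The hypothesis ensures $u\geq1$, so $H_u\geq H_m/64$. Choose $\eta\leq1/u$ with $H_u=u\eta\phi(\eta)$, and define
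\[X_0(d)=\frac{\ell(d)}\eta\cdot{\bf 1}(\eta\leq|\ell(d)|\leq2u\eta),\hspace*{.6in}\sigma^2=\E_{\bar f}[X_0^2].\]
We claim that
\begin{equation}\label{window}
\frac{\phi(\eta)}{2\eta^2}\leq\sigma^2\leq4u^2.
\end{equation}
The right inequality holds because $|X_0|\leq2u$. If $2u\eta\geq1$, then $\eta^2\sigma^2=\phi(\eta)$. Otherwise, the maximality of $\eta$ gives $\phi(2\eta)\leq\phi(\eta)/2$, while $\eta^2\sigma^2\geq\phi(\eta)-\phi(2\eta)$. This proves~(\ref{window}).

Round $X_0-\E_{\bar f}[X_0]$ at random to a neighboring integer $X$, without changing its conditional mean. Then $|X|\leq4u$. Since $f=\bar f(1+\ell)$, $g=\bar f(1-\ell)$, and $\E_{\bar f}[\ell]=0$,
\[\E_f[X]=\eta\sigma^2,\hspace*{.8in}\E_g[X]=-\eta\sigma^2.\]
Rounding a number $y$ adds variance at most $|y|$. Also, $|X_0|\leq X_0^2$, as $X_0$ is either zero or at least one in absolute value. Thus $\E_{\bar f}[X^2]\leq3\sigma^2$. Because $f,g\leq2\bar f$, the second moment of $X$ is at most $6\sigma^2$ under both hypotheses.

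Apply Proposition~\ref{counter} with $k=4u$ and $v=6\sigma^2$. The resulting test has width $16u\leq m/2$. Its bias has the right sign, and absolute value at least $\epsilon=u\eta/192$. By~(\ref{window}), its length is
\[\left\lceil\frac{u^2}{12\sigma^2}\right\rceil\leq\frac{5u^2}{\sigma^2}\leq\frac{10(u\eta)^3}{H_u}\leq\frac{C\epsilon^3}{H_m}.\]
Proposition~\ref{amplify} now gives a successful test of length at most $C^L/H_m$. Since $\phi\leq1$, we have $u\eta\geq H_u$ and hence $\epsilon\geq H_m/C$. So amplification adds at most $CL\cdot H_m^{-1/L}$ states. This is at most $m/2$ when the constant in the hypothesis is large enough. \qed

\section{Proofs of Section~\ref{univ}}\label{appB}

\noindent{\bf Proof of Proposition~\ref{policy}: }Write $\delta_j=2^j\delta$, and let $J$ be the largest $j$ with $\delta_j\leq1$. We first work with a stream of i.i.d.\ signs $X$ of unknown mean $\theta$.

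A {\em run} at scale $j$ in direction $e\in\{-1,1\}$ applies the $(\delta_j/4)$-test to signs generated with conditional mean $(eX-\delta_j/2)/2$. It returns $+1$ with probability at least $0.9$ if $e\theta\geq\delta_j$, and at most $0.1$ if $e\theta\leq0$. A {\em trial} consists of $j+1$ such runs, and it declares $e$ if all of them return $+1$. {\em Stage} $j$ consists of $\lceil3(10/9)^{j+1}\rceil$ trials in each direction. It has three properties.
\begin{itemize}
\item Its length is at most $8(j+1)(10/9)^{j+1}4^{-j}T\leq C\cdot3^{-j}T$.
\item For $\theta\neq0$, it declares the wrong sign with probability at most $4\cdot9^{-j-1}\leq9^{-j}$.
\item If $|\theta|\geq\delta_j$, it makes no declaration with probability at most $\exp(-3)<1/20$.
\end{itemize}

A {\em $j$-pass} performs stages $J,J-1,\ldots,j$ in order, and idles after its first declaration. Its length is fixed and at most $C\cdot3^{-j}T$. Besides the states of the tests, it needs one state for a failed trial and two for declarations. So $m$ states suffice.

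Suppose $|\theta|\geq\delta_i$ for some $i\in\{0,\ldots,J\}$. A pass reaches stage $k$ without a declaration with probability at most $20^{-(i-k)^+}$. Hence,
\begin{equation}\label{wrong}
\Pp[\mbox{a $j$-pass declares the wrong sign}]\leq\sum_{k\geq j}9^{-k}\cdot20^{-(i-k)^+}\leq C\cdot9^{-(i\vee j)}.
\end{equation}
When $j\leq i$, it also follows that
\begin{equation}\label{miss}
\Pp[\mbox{a $j$-pass does not declare the right sign}]\leq20^{-(i-j+1)}+C\cdot9^{-i}\leq C\cdot9^{-(i-j)}.
\end{equation}

We can now define the policy. It starts at level $0$ and goes through {\em phases} $j=J,J-1,\ldots,0$. Phase $j$ consists of $\bar d$ consecutive $j$-passes. At level $y$, a pass is fed with signs of conditional mean $\beta-{\bf 1}(D_t\leq y)$. Their mean is
\[\theta_y=\beta-F_f(y),\]
which is nonincreasing in $y$. At the end of a pass, the level rises by one if $+1$ was declared and $y<\bar d$. Otherwise it is unchanged. After phase $0$ the level stays fixed, and the whole schedule is cut off at time $T$. All starting times are deterministic, so no further memory is needed.

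For $x=0,\ldots,\bar d-1$, let $N_x$ count the periods $t\leq T$ in which either $\theta_x>0$ and $Y_t\leq x$, or $\theta_x<0$ and $Y_t>x$. By~(\ref{diff}),
\begin{equation}\label{layers}
R^T_f({\bf y})=(h+b)\cdot\sum_{x=0}^{\bar d-1}|\theta_x|\cdot\E_f[N_x].
\end{equation}
If $|\theta_x|<\delta$, the $x$th summand is at most $\delta T$. Otherwise, choose $i\leq J$ with $\delta_i\leq|\theta_x|<2\delta_i$.

Suppose $\theta_x<0$. Then $N_x>0$ only if some pass at level $x$ declares the wrong sign. By~(\ref{wrong}),
\[\E_f[N_x]\leq AT\cdot\sum_{j\geq0}9^{-(i\vee j)}\leq A\cdot3^{-i}T.\]
Suppose instead $\theta_x>0$. Then $\theta_y\geq\delta_i$ for every $y\leq x$. The level can be at most $x$ at the end of phase $j$ only if one of that phase's $\bar d$ passes fails to declare $+1$ at such a level. For $j\leq i$, this has probability at most $A\cdot9^{-(i-j)}$ by~(\ref{miss}). Adding over the phases and the time after them,
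\[\E_f[N_x]\leq AT\cdot\Big(\sum_{j\geq0}3^{-j}\cdot9^{-(i-j)^+}+9^{-i}\Big)\leq A\cdot3^{-i}T.\]
In both cases, the $x$th summand of~(\ref{layers}) is at most $2^{i+1}\delta\cdot A\cdot3^{-i}T\leq2A\cdot\delta T$. \qed

\noindent{\bf Proof of Theorem~\ref{main}: }For the lower bound, fix a policy and put $M=m(\bar d+1)$. Consider the pair~(\ref{pair}). By~(\ref{diff}), every positive level has excess cost at least $(h+b)\delta$ under $f_+$, and level zero has that excess cost under $f_-$. Suppose the two laws of $Y_t$ are within total variation distance $1/2$ for every $t\leq T$. Then $\Pp_{f_+}[Y_t>0]+\Pp_{f_-}[Y_t=0]\geq1/2$, and so
\begin{equation}\label{lecam}
R^T_{f_+}({\bf y})\vee R^T_{f_-}({\bf y})\geq(h+b)\cdot\delta T/4.
\end{equation}
For this pair $|\ell|\leq\delta/\nu$, which gives $H_M\leq(\delta/\nu)^2\wedge M(\delta/\nu)^3$. Take
\[\delta=\frac\nu{196}\cdot\big(T^{-1/2}\vee(MT)^{-1/3}\big).\]
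Then $TH_M\leq196^{-2}$. By Proposition~\ref{energy}, all the distances are at most $7/14$. So~(\ref{lecam}) gives the lower bound.

For the upper bound, we first build an $\epsilon$-test for a given $\epsilon\in(0,1]$. Apply Proposition~\ref{counter} with $v=1$ and $k=\lfloor m/8\rfloor\wedge\lceil1/\epsilon\rceil$. This counter has width at most $m/2$ and length at most $k^2$. It turns an absolute mean of at least $\epsilon$ into an absolute bias of at least $k\epsilon/128$. By Proposition~\ref{amplify}, there is then an $\epsilon$-test with
\begin{equation}\label{signtest}
\mbox{width}\leq\frac m2+C_0L\epsilon^{-1/L},\hspace*{.6in}\mbox{length}\leq C_0^L\cdot\left(\frac1{\epsilon^2}+\frac1{m\epsilon^3}\right),
\end{equation}
for an absolute constant $C_0\geq1$. Now let
\[\delta=128\,C_0^L\cdot\big(T^{-1/2}+(mT)^{-1/3}\big).\]
If $\delta>1$, every policy has regret at most $A\cdot\delta T$. Otherwise, use~(\ref{signtest}) with $\epsilon=2^j\delta/4$. The length is at most $4^{-j}T$. Since $\epsilon\geq1/T$, the hypothesis on $m$ makes the width at most $m-3$. Proposition~\ref{policy} gives the upper bound.

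For the last claims, first suppose $m\geq T^\epsilon$. Then $L=\lceil2/\epsilon\rceil$ is allowed for all large $T$, and the remaining $T$ are absorbed into the constant. Next suppose $m/\ln T\to\infty$. For any fixed $\zeta>0$, the choice $L=\lceil\zeta\ln T\rceil$ is eventually allowed, because $T^{1/L}\leq\exp(1/\zeta)$. It gives $C^L\leq C\cdot T^{\zeta\ln C}$, and $\zeta$ is arbitrary. \qed

\noindent{\bf Proof of Proposition~\ref{narrow}: }Fix $q\in[\gamma,1-\gamma]$. Let $\Psi_m\geq0$ be the least constant such that
\begin{equation}\label{psi}
\E\Big[\psi(S_n)\cdot\sum_{t=1}^nc_t(D_t-q)\Big]\leq\Psi_m\cdot\|c\|_r
\end{equation}
for all machines of width $m$ and any length $n$, all $[0,1]$-valued functions $\psi$, and all vectors $c\geq0$. Clearly $\Psi_1=0$. We show that
\begin{equation}\label{rec}
\Psi_m\leq(2r/\gamma)\cdot(\Psi_{m-1}+1).
\end{equation}

We first simplify the machine. By linearity, $S_0$ may be taken to be deterministic. With all other kernels fixed, the left side of~(\ref{psi}) has the form
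\[\sum_{s,d,j}\Pp[D_t=d]\cdot K_t(j\mid s,d)\cdot\big[\alpha(s,j)+\Pp[S_{t-1}=s]\cdot c_t(d-q)\cdot u_j\big].\]
Here $u_j$ is the mean of $\psi(S_n)$ when the machine is started from state $j$ at time $t$. The term $\alpha(s,j)$ depends on neither $d$ nor $K_t$. Rank the states $j$ so that $u_j$ is nondecreasing. Replace $K_t$ by the maps $\kappa_0$ and $\kappa_1$, where $\kappa_d(s)$ is the highest-ranked maximizer of the bracket. This cannot lower the left side of~(\ref{psi}).

For every $s$, the rank of $\kappa_1(s)$ is at least that of $\kappa_0(s)$. So if both maps are onto, they coincide. Make this replacement for each $t$ in turn. A period whose two maps coincide contributes zero to~(\ref{psi}), and can be deleted by absorbing its map into the rest of the machine. After renumbering, every period applies a map that fails to be onto with probability at least $\gamma$.

Let $I$ be either the set of odd periods or the set of even periods. Condition on the inputs outside $I$. Call a period outside $I$ a {\em cut} if its realized map is not onto. The cuts divide $I$ into blocks. Let $I_j$ consist of the periods that come $j$th in their blocks. Since one period outside $I$ lies between any two consecutive members of $I$,
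\begin{equation}\label{geom}
\Pp[t\in I_j]\leq(1-\gamma)^{j-1}.
\end{equation}

Fix $j$, and condition further on all inputs outside $I_j$. Each block now has at most one unconditioned input. Viewed just after the successive cuts, the machine has width $m-1$. An unconditioned input $D_t$ after the last cut contributes at most $c_t$ to~(\ref{psi}); for the other terms, it can be averaged into $\psi$. So the terms with $t\in I_j$ contribute at most $(\Psi_{m-1}+1)\cdot\|c{\bf 1}_{I_j}\|_r$, conditionally.

By Jensen's inequality and~(\ref{geom}), the mean of $\|c{\bf 1}_{I_j}\|_r$ is at most $(1-\gamma)^{(j-1)/r}\|c\|_r$. As $(1-\gamma)^{1/r}\leq1-\gamma/r$, summing over $j$ and over the two choices of $I$ proves~(\ref{rec}).

It follows that $\Psi_m+1\leq(3r/\gamma)^{m-1}$. Taking all $c_t=1$ and using $q(1-q)\geq\gamma/2$,
\[\frac d{dq}\E[\psi(S_n)]=\frac{\E[\psi(S_n)\cdot\sum_t(D_t-q)]}{q(1-q)}\leq(3r/\gamma)^m\cdot n^{1/r}.\]
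The same holds for $1-\psi$. Integrating between $q$ and $q'$ completes the proof. \qed

\noindent{\bf Proof of Theorem~\ref{small}: }Let $r=(\ln T)/m\geq4$ and $M=m(\bar d+1)$. For the lower bound, use the pair~(\ref{pair}) with
\[\delta=\tfrac14\cdot(6r/\nu)^{-M}\cdot T^{-1/r}\leq\nu/2.\]
Proposition~\ref{narrow}, with $\gamma=\nu/2$, shows that~(\ref{lecam}) applies. Since $T^{1/r}=\exp(m)\leq r^m$, we have $\delta\geq r^{-Am}$. This proves the lower bound. It also proves the last claim, because $m\ln r=(\ln T)\cdot(\ln r)/r$ is $o(\ln T)$ when $r\to\infty$.

For the upper bound, we look for long streaks, an idea already used in \cite{C69}. Let $k=\lfloor r\rfloor$. Consider the test that reads $2^k$ groups of $k$ signs and returns the sign of the first unanimous group. If there is none, it returns a fair sign. Its width is $5$ and its length is $k2^k$. Each group is unanimous with probability at least $2^{1-k}$. So for input mean $x\geq0$, the bias is at least
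\[(1-\exp(-2))\cdot\frac{(1+x)^k-(1-x)^k}{(1+x)^k+(1-x)^k}\geq(1-\exp(-2))\cdot\tanh(kx)\geq\frac{kx\wedge1}2.\]
The case $x\leq0$ is symmetric.

Start from the test that returns a single input sign. Nest it $L=\lfloor m/20\rfloor$ times inside the streak test, and then inside a majority vote on 301 signs. For $\delta=4(k/2)^{-L}$, the result is a $(\delta/4)$-test. By~(\ref{nest}), its width is at most $10L+C$. Its length is at most
\[C\cdot(5k2^k)^L\leq C\cdot\exp(3kL)\leq C\cdot T^{3/20}.\]
On the other hand, $2^j\delta\leq1$ implies $4^{-j}T\geq\delta^2T\geq\exp(-2kL)\cdot T\geq T^{9/10}$.

When $m$ exceeds an absolute constant, so does $T$. Then $\delta\leq1$, and this one test meets the requirements of Proposition~\ref{policy} at every scale. Finally, $k/2\geq r^{1/3}$ and $L\geq m/40$, so $\delta\leq4r^{-m/120}$. \qed

\noindent{\bf Proof of Theorem~\ref{bandit}: }For the lower bounds, take $p_1=1/2$ and $p_2=1/2\pm\delta$. A policy is a machine of width $2m$ that reads the potential rewards of arm 2 and simulates arm 1 by its own randomization. Each wrong pull costs $\delta$. So the two lower-bound proofs above apply with $\beta=1/2$, $\bar d=1$, and $h+b=1$.

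For the upper bounds, it suffices to reproduce the regret bound of Proposition~\ref{policy}. Pull a uniformly random arm in each period. Record the sign $2D_t-1$ for arm 1 and $1-2D_t$ for arm 2. These signs are i.i.d.\ with mean $\theta=p_1-p_2$. Feed them to a single $0$-pass. Upon a declaration, pull arm 1 forever if it is $+1$, and arm 2 forever if it is $-1$.

If $|\theta|<\delta$, the regret is at most $\delta T$. Otherwise, choose $i$ with $\delta_i\leq|\theta|<2\delta_i$. The expected number of periods up to $T$ before a declaration is at most
\[CT\cdot\Big(\sum_{j\geq0}3^{-j}\cdot20^{-(i-j)^+}+20^{-i}\Big)\leq C\cdot3^{-i}T.\]
By~(\ref{wrong}), a wrong declaration has probability at most $C\cdot9^{-i}$. The regret is therefore at most $2\delta_i\cdot C\cdot3^{-i}T\leq2C\cdot\delta T$. \qed

\end{document}
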